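# A Short Proof of Asymptotic Normality for the Minimum Contrast Estimator of Random Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric model for random intervals can be fitted by matching its hitting function to the empirical one. Sun and Ralescu proved that the resulting minimum contrast estimator (MCE) is strongly consistent and asymptotically normal. We prove their theorem by applying the Pythagorean theorem once, along a fixed sample path. The contrast function is never differentiated, no random matrix is inverted, and no preliminary rate of convergence is needed. One mean-square derivative at the true parameter replaces three derivatives on the whole parameter space. We also obtain the limits of the scaled bias and mean squared error, and we show by an example that pointwise smoothness alone does not suffice.

## 1. Introduction

Observations that are known only up to a range are naturally modeled as random intervals. A basic summary of a random interval is its hitting function, which gives the probability of meeting a test set; see Matheron (1975). Sun and Ralescu (2012) generalized the Gaussian random intervals of Lyashenko (1983) to a Normal hierarchical model. Following Heinrich (1993), they estimated its parameters by minimizing a weighted $L^2$ distance between the parametric and empirical hitting functions. Their main result, Theorem 2 of their paper, is a central limit theorem for this estimator.

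There are two standard routes to such a result. The first expands the equation saying that the gradient of the contrast vanishes at the estimator. Sun and Ralescu take this route, which leads them to a limit for the Hessian and a uniform bound on third derivatives. Related results under second-order smoothness appear in Biscio and Lavancier (2017) and Oates (2022). An economical version is Theorem 3.2 of Newey and McFadden (1994), which still needs a continuous derivative, a mean value expansion and the inverse of a random matrix.

The second route comes from the minimum distance method of Wolfowitz (1957); see Pollard (1980), Millar (1984), Pakes and Pollard (1989, Theorem 3.3) and Höpfner (2014, Chapter 2). One proves consistency, improves it to $\sqrt n$-consistency, linearizes the model at the scale $n^{-1/2}$, and compares the estimator with the solution of the linear problem.

In this paper we pass directly from consistency to that last comparison. Let $\Delta$ be the distance between the MCE and the linear least squares solution, and let $z$ be the error of the empirical hitting function. The Pythagorean theorem gives $\Delta=o(\Delta+\|z\|)$, hence $\Delta=o(\|z\|)$. The linear solution is an average of bounded i.i.d. vectors, so the theorem follows.

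The ingredients are classical. Comparison with the linearized problem through orthogonality is used by Pakes and Pollard (1989), whose proof is the closest to ours. The idea of a non-random expansion, with differentiability assumed only at the true value, comes from Birch (1964), who treated maximum likelihood for multinomial data. To our recollection the absorption of the term $o(\Delta)$ also occurs there. Our contribution is to combine these devices so that the rate step drops out of the proof for the MCE, and to settle which reading of the original smoothness assumption is valid.

Section 2 recalls the model. Section 3 states the results and relates our assumptions to the original ones, and Section 4 concludes. Section 5 contains the whole proof of the central limit theorem. The Appendix proves supplementary results that Section 5 does not use.

## 2. The Normal hierarchical model

A Normal hierarchical random interval has the form
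$$X=\{\epsilon\}+\eta I_0,$$
where $I_0$ is a fixed compact interval, $\epsilon$ is a centered normal variable, and $\eta$ is a random variable that may depend on $\epsilon$. Its law is indexed by $\theta\in\Theta\subset\mathbb R^p$. We identify a test interval $[a,b]$ with the point $s=(a,b)$ and write the hitting function as
$$T_\theta(s)=P_\theta\big(X\cap[a,b]\neq\emptyset\big).$$
Our theorems hold for any parametric family of random intervals that meets the assumptions below.

## 3. The minimum contrast estimation

### 3.1. Definitions

Let $X_1,X_2,\dots$ be i.i.d. random intervals with parameter $\theta_0$. Let $Y_i(s)$ be the indicator of $X_i\cap[a,b]\ne\emptyset$. This event is $\{\min X_i\le b,\ \max X_i\ge a\}$, so $Y_i$ is jointly measurable in $s$ and the sample point. Put
$$\hat T_n=\frac1n\sum_{i=1}^nY_i,\qquad Z_n=\hat T_n-T_{\theta_0}.$$

Fix a bounded measurable set $S$ of test intervals and a bounded, positive, measurable weight $W$. Then $d\nu=W(a,b)\,da\,db$ is a finite measure on $S$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$ and $|\cdot|$ for the Euclidean norm.

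**Definition 1.** An MCE is a measurable minimizer $\theta_n^H$, over $\Theta$, of
$$H_n(\theta)=\|\hat T_n-T_\theta\|^2.$$

For $h\in\Theta-\theta_0$ set $f(h)=T_{\theta_0+h}-T_{\theta_0}$, so that
$$H_n(\theta_0+h)=\|Z_n-f(h)\|^2. \tag{1}$$
Let $g=(g_1,\dots,g_p)^T$ be the vector of partial derivatives of $T_\theta$ at $\theta_0$. The two matrices in the theorem of Sun and Ralescu are
$$C=2\int_S gg^T\,d\nu$$
and
$$\Xi=4\int_S\!\int_S\big\{E[Y_1(s)Y_1(t)]-T_{\theta_0}(s)T_{\theta_0}(t)\big\}\,g(s)g(t)^T\,d\nu(s)\,d\nu(t).$$

### 3.2. Theoretical results

**Assumption 1.** The true value $\theta_0$ lies in the interior of the compact set $\Theta$.

**Assumption 2.** $\|T_\theta-T_{\theta_0}\|>0$ whenever $\theta\ne\theta_0$.

**Assumption 3.** For each $s\in S$, the map $\theta\mapsto T_\theta(s)$ is continuous.

**Assumption 4.** $g_1,\dots,g_p\in L^2(\nu)$, and $\|f(h)-h^Tg\|=o(|h|)$ as $h\to0$.

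**Assumption 5.** $C$ is invertible.

**Remark 1.** These follow from the hypotheses of Sun and Ralescu. Assumptions 1 and 3 are theirs. They use identifiability in the sense that distinct parameters give hitting functions differing almost everywhere (see the proof of their Proposition 1), and this implies Assumption 2. Assumption 5 is implicit in their conclusion, which contains $C^{-1}$.

Their remaining hypothesis is that the partial derivatives of $T_\theta$ up to order three are finite. Their discussion and proof take this to mean bounded. In that case $g$ is bounded. If $K$ bounds the second partial derivatives, two applications of the mean value theorem, one coordinate at a time, give for small $h$
$$\sup_{s\in S}|f(h)(s)-h^Tg(s)|\le K\Big(\sum_j|h_j|\Big)^2.$$
Since $\nu$ is finite, Assumption 4 follows.

The first theorem involves no probability.

**Theorem 1.** *Let $z_n\to0$ in $L^2(\nu)$, and let $h_n$ minimize $\|z_n-f(h)\|$ over $\Theta-\theta_0$. Under Assumptions 1–3, $h_n\to0$. Under Assumptions 1–5,*
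$$h_n=2C^{-1}\int_S z_n\,g\,d\nu+o(\|z_n\|).$$

Taking $z_n=Z_n$ yields both Corollary 1 and Theorem 2 of Sun and Ralescu (2012).

**Theorem 2.** *Under Assumptions 1–3, $\theta_n^H\to\theta_0$ almost surely. Under Assumptions 1–5,*
$$\sqrt n\,(\theta_n^H-\theta_0)\xrightarrow{\ \mathcal D\ }N\big(0,\;C^{-1}\Xi\,C^{-1}\big).$$

The first two moments converge as well.

**Corollary 1.** *Under Assumptions 1–5,*
$$\sqrt n\,E(\theta_n^H-\theta_0)\to0,\qquad nE\big[(\theta_n^H-\theta_0)(\theta_n^H-\theta_0)^T\big]\to C^{-1}\Xi\,C^{-1}.$$

One might read "finite" in the original hypothesis more liberally than in Remark 1. The next proposition shows that, for pointwise differentiable models, Theorem 2 covers every reading under which the estimates in the original proof hold.

**Proposition 1.** *Suppose that $\theta\mapsto T_\theta(s)$ is differentiable at the interior point $\theta_0$ for almost every $s$, with $g_1,\dots,g_p\in L^2(\nu)$. Then Assumption 4 is equivalent to*
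$$\|f(h)\|^2=\tfrac12h^TCh+o(|h|^2). \tag{2}$$
*In particular, it follows from the three facts on which the original proof rests: $\nabla H_n(\theta_0)\to0$ in probability, $\nabla^2H_n(\theta_0)\to C$ in probability, and the third derivatives of all the $H_n$ are bounded near $\theta_0$ by one constant.*

If "finite" is read with no uniformity in $\theta$ at all, the statement becomes false.

**Proposition 2.** *There is a one-parameter Normal hierarchical model with the following properties.*

1. *Assumptions 1, 3 and 5 hold, $\Xi>0$, and $T_\theta\ne T_\zeta$ almost everywhere on $S$ whenever $\theta\ne\zeta$.*
2. *For each $s$, $T_\theta(s)$ is three times continuously differentiable in $\theta$. For each $\theta$, these derivatives are bounded on $S$.*
3. *$\sqrt n\,(\theta_n^H-\theta_0)\to0$ in probability.*

## 4. Conclusion

To first order, the MCE is an orthogonal projection of the empirical error, and its asymptotic normality follows from that fact. The table lists what each proof requires besides consistency and the classical central limit theorem.

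| Proof | Intermediate steps | Smoothness |
|---|---|---|
| Sun and Ralescu | Differentiation under the integral; expansion of the gradient; limit of the Hessian; third-derivative bound; inversion of a random matrix | Three derivatives on $\Theta$ |
| After Newey and McFadden | Differentiation under the integral; mean value expansion; limit and inversion of a random matrix | A continuous derivative near $\theta_0$ |
| After Millar, or Pakes and Pollard | $\sqrt n$-consistency; linearization at scale $n^{-1/2}$; comparison with least squares | One derivative at $\theta_0$ |
| Section 5 | One non-random comparison with least squares | One derivative at $\theta_0$ |

The saving is smallest against the third row, whose geometry we share. It consists in removing the rate step and the stochastic order estimates that depend on it. Since Theorem 1 is non-random, it applies equally to dependent observations and to any test sets. Only the estimate (6) and the classical central limit theorem below use independence.

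## 5. Proofs

### 5.1. Proof of Theorem 1

Comparing $h_n$ with $0$ gives $\|z_n-f(h_n)\|\le\|z_n\|$, so
$$\|f(h_n)\|\le2\|z_n\|\to0. \tag{3}$$
The function $h\mapsto\|f(h)\|$ is continuous by Assumption 3 and bounded convergence, and it vanishes only at $0$ by Assumption 2. Its domain is compact, so $h_n\to0$.

Now put $u_n=2C^{-1}\int z_ng\,d\nu$. Then $u_n\to0$, so $\theta_0+u_n\in\Theta$ for large $n$. Write
$$z=z_n,\qquad x=h_n^Tg,\qquad y=u_n^Tg,\qquad\Delta=\|x-y\|,\qquad\rho=\Delta+\|z\|.$$
The definition of $u_n$ says that $\int(z-y)g\,d\nu=0$. Thus $y$ is the orthogonal projection of $z$ on the span of $g_1,\dots,g_p$, which contains $x$. In particular $\|y\|$ and $\|z-y\|$ are at most $\|z\|$, and therefore
$$\|x\|,\ \|y\|,\ \|z-x\|,\ \|z-y\|\ \le\ \rho. \tag{4}$$

Fix $\delta\in(0,\frac14]$. By Assumption 5, $h\mapsto\|h^Tg\|$ is a norm on $\mathbb R^p$, equivalent to $|h|$. Since $h_n,u_n\to0$, Assumption 4 gives, for all large $n$,
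$$\|f(h_n)-x\|\le\delta^2\|x\|,\qquad\|f(u_n)-y\|\le\delta^2\|y\|.$$
By minimality, $\|z-f(h_n)\|\le\|z-f(u_n)\|$. The triangle inequality and (4) turn this into $\|z-x\|-\|z-y\|\le2\delta^2\rho$. Hence, by the Pythagorean theorem and (4),
$$\Delta^2=\|z-x\|^2-\|z-y\|^2\le2\delta^2\rho\cdot2\rho. \tag{5}$$
That is, $\Delta\le2\delta(\Delta+\|z\|)$, and so $\Delta\le4\delta\|z\|$. As $\delta$ was arbitrary and $\Delta=\|(h_n-u_n)^Tg\|$, we obtain $|h_n-u_n|=o(\|z_n\|)$. $\qquad\square$

### 5.2. Proof of Theorem 2

For each $s$, $Z_n(s)$ is an average of $n$ independent centered variables bounded by $1$. Hence $EZ_n(s)^4\le\{n+3n(n-1)\}/n^4\le3/n^2$. By the Cauchy–Schwarz inequality and Fubini's theorem,
$$E\|Z_n\|^4\le3\nu(S)^2/n^2. \tag{6}$$
So $\sqrt n\,\|Z_n\|$ is bounded in probability. The bound is also summable, so $\|Z_n\|\to0$ almost surely.

By (1), Theorem 1 therefore applies along almost every sample path. Its first part is the strong consistency. Its second part gives
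$$\theta_n^H-\theta_0=\frac1n\sum_{i=1}^nC^{-1}\xi_i+R_n,\qquad\xi_i=2\int_S(Y_i-T_{\theta_0})\,g\,d\nu, \tag{7}$$
where $|R_n|=\gamma_n\|Z_n\|$ and $\gamma_n\to0$ almost surely. (If $\|Z_n\|=0$, then $R_n=0$ by (3), and we set $\gamma_n=0$.) Thus $\sqrt nR_n\to0$ in probability.

The vectors $\xi_i$ are i.i.d. and bounded by $2\int|g|\,d\nu$. By Fubini's theorem they have mean $0$ and covariance matrix $\Xi$. The central limit theorem in $\mathbb R^p$ and Slutsky's lemma, applied to (7), complete the proof. $\qquad\square$

## 6. Appendix

### 6.1. Proof of Corollary 1

The ratio $|h|/\|f(h)\|$ is bounded for $h\ne0$. Near $0$ this follows from Assumptions 4 and 5, and elsewhere from continuity, compactness and Assumption 2. By (3), $|\theta_n^H-\theta_0|$ is then at most a constant times $\|Z_n\|$. The same holds for the average in (7), which equals $2C^{-1}\int Z_ng\,d\nu$.

Hence the $\gamma_n$ are bounded by one constant. By (6) and bounded convergence,
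$$nE|R_n|^2\le(E\gamma_n^4)^{1/2}\,(n^2E\|Z_n\|^4)^{1/2}\to0.$$
The average in (7) has mean $0$ and covariance matrix $C^{-1}\Xi C^{-1}/n$, so both limits follow. $\qquad\square$

### 6.2. Proof of Proposition 1

Since $\|h^Tg\|^2=\frac12h^TCh$, Assumption 4 implies (2).

For the converse we use the classical argument of F. Riesz; see van der Vaart (1998, Proposition 2.29). By compactness of the unit sphere, it suffices to verify Assumption 4 along sequences $h_k\to0$ for which $h_k/|h_k|$ has a limit $v$. Put $w_k=f(h_k)/|h_k|$ and $w=v^Tg$. Then $w_k\to w$ almost everywhere, and $\|w_k\|\to\|w\|$ by (2). Fatou's lemma gives $\liminf\|w_k+w\|^2\ge4\|w\|^2$, so
$$\|w_k-w\|^2=2\|w_k\|^2+2\|w\|^2-\|w_k+w\|^2\to0.$$
Also $h_k^Tg/|h_k|\to w$ in $L^2(\nu)$. This proves Assumption 4.

Finally, suppose the three stated facts hold. Taylor's theorem gives a constant $K$ such that, for all small $h$ and all $n$,
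$$\Big|H_n(\theta_0+h)-H_n(\theta_0)-h^T\nabla H_n(\theta_0)-\tfrac12h^T\nabla^2H_n(\theta_0)h\Big|\le K|h|^3.$$
Fix $h$ and let $n\to\infty$. By (1) and (6), the left side tends in probability to $\big|\|f(h)\|^2-\frac12h^TCh\big|$. This proves (2). $\qquad\square$

### 6.3. Proof of Proposition 2

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Take $\Theta=[-\frac14,\frac14]$, $\theta_0=0$, $S=[0,1]\times[1,2]$ and $W=1$. Let $\psi(x)=\kappa(x-1)^4(2-x)^4$ on $[1,2]$ and $\psi=0$ elsewhere, with $\kappa>0$ so small that $\sup|\psi'|<\varphi(5/4)$. Define $B_0=0$ and
$$B_\theta(x)=|\theta|^{1/2}\,\psi\big(x/|\theta|^{1/2}\big)\quad(\theta\ne0),\qquad F_\theta(x)=\Phi(x-1-\theta)-B_\theta(x).$$
The function $B_\theta$ vanishes outside $[0,1]$, and $\varphi(x-1-\theta)\ge\varphi(5/4)$ on that interval. So $F_\theta$ is a continuous, strictly increasing distribution function, and $F_\theta<\Phi$.

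Let $\epsilon$ be standard normal, and set $\eta=F_\theta^{-1}(\Phi(\epsilon))-\epsilon>0$ and $X=\{\epsilon\}+\eta[0,1]$. The right endpoint of $X$ has distribution function $F_\theta$, so
$$T_\theta(a,b)=P(\epsilon\le b)-P(\epsilon+\eta<a)=\Phi(b)-F_\theta(a).$$

The function $\psi$ is three times continuously differentiable. For fixed $a$, $B_\theta(a)$ vanishes for all $\theta$ near $0$. This gives property 2 and Assumption 3. It also gives $g(a,b)=\varphi(a-1)>0$, so $C>0$.

Under $\theta_0$ we have $\eta=1$. Then $\int Y_1g\,d\nu$ is zero when $\epsilon>2$ and positive when $0\le\epsilon\le1$, so $\Xi>0$. For $\theta\ne\zeta$, the function $\Phi(x-1-\theta)-\Phi(x-1-\zeta)$ is analytic and is not a polynomial, while $B_\theta-B_\zeta$ is piecewise polynomial. Hence $F_\theta-F_\zeta$ has finitely many zeros in $[0,1]$. This proves property 1.

Finally, put $c=(\int\psi^2dx)^{1/2}>0$. A change of variable gives $\|B_\theta\|=c|\theta|^{3/4}$, so
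$$\|f(\theta)\|\ge c|\theta|^{3/4}-|\theta|\ge\tfrac c2|\theta|^{3/4}$$
for small $|\theta|$. By the first part of Theorem 2, $\theta_n^H\to0$ almost surely. Then (3) and (6) give $|\theta_n^H|^{3/4}=O_P(n^{-1/2})$. Thus $\theta_n^H=O_P(n^{-2/3})$, which proves property 3. $\qquad\square$

## References

Birch, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Ann. Math. Statist.* 35, 817–824.

Biscio, C. A. N. and Lavancier, F. (2017). Contrast estimation for parametric stationary determinantal point processes. *Scand. J. Statist.* 44, 204–229. arXiv:1510.04222.

Heinrich, L. (1993). Asymptotic properties of minimum contrast estimators for parameters of Boolean models. *Metrika* 40, 67–94.

Höpfner, R. (2014). *Asymptotic Statistics: With a View to Stochastic Processes*. De Gruyter.

Lyashenko, N. N. (1983). Statistics of random compacts in Euclidean space. *J. Soviet Math.* 21, 76–92.

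Matheron, G. (1975). *Random Sets and Integral Geometry*. Wiley.

Millar, P. W. (1984). A general approach to the optimality of minimum distance estimators. *Trans. Amer. Math. Soc.* 286, 377–418.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, Vol. IV, Chapter 36. Elsevier.

Oates, C. J. (2022). Minimum kernel discrepancy estimators. arXiv:2210.16357.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57, 1027–1057.

Pollard, D. (1980). The minimum distance method of testing. *Metrika* 27, 43–70.

Sun, Y. and Ralescu, D. (2012). A Normal hierarchical model and minimum contrast estimation for random intervals. arXiv:1207.2740.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* 28, 75–88.
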